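# THE LONGEST STEP IN THE GEOMETRIC MEAN NEIGHBORHOOD CAN MAKE A MEHROTRA-TYPE ALGORITHM EXPONENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salahi's adaptive barrier parameter for Mehrotra's predictor-corrector algorithm is well defined whenever the arithmetic mean of the complementarity products is at most $\tau$ times their geometric mean. We study the feasible algorithm that takes the longest step in this whole set, for fixed $\tau>4$. It always halves the duality gap in $2^{O(n)}$ iterations. For every large even $n$, there is a problem with $n$ variables and real data on which this takes $2^{\Omega(n)}$ iterations, from a start on the central path. If the geometric mean is replaced by a power mean of fixed order $-r<0$, the algorithm is polynomial, with worst-case degree $\Theta(1/r)$ as $r\to0$.

MSC(2020): 90C05, 90C51.

Keywords: Linear optimization, interior-point methods, Mehrotra-type algorithm, lower bounds.

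## 1. Introduction

Complexity proofs for variants of Mehrotra's predictor-corrector algorithm [4] commonly rely on safeguards, such as those of Salahi, Peng and Terlaky [9]. Salahi [8] removed these by computing the barrier parameter from the logarithmic barrier proximity measure. His rule only needs $\mu_g\le\tau\mu_h$, where $\mu_g$ and $\mu_h$ are the arithmetic and geometric means of the complementarity products. His algorithm, however, takes the longest step in the much smaller set where *every* product is at least $\mu_g/\tau$. Can this last restriction be removed too?

We show that removing it preserves convergence but destroys polynomial iteration complexity. For fixed $\tau>4$, the longest step in the set $\mu_g\le\tau\mu_h$ halves the duality gap in $O(n^2\tau^n)$ iterations (Theorem 2.2). From a start on the boundary of the set, every halving can take $\Omega(\tau^{n/6})$ iterations, even if the second-order correction is damped or omitted (Theorem 3.1). Our main result, Theorem 4.1, gives an exponential lower bound for the undamped algorithm from a start on the central path. We also treat the power means lying between the minimum and the geometric mean, and each of them gives a polynomial algorithm. All results concern real data and exact arithmetic.

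Todd and Ye [10] showed that a class of long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Allamigeon, Benchimol, Gaubert and Joswig [1] proved an exponential lower bound for path following, but over an enormous range of the gap. Cartis [2] gave examples where a Mehrotra-type method fails to converge, and [9] contains a numerical example with very short steps. In contrast, our algorithm converges linearly on every problem, and our exponential bound concerns a single halving. We know of no earlier bound of this kind for this neighborhood.

Level sets of the logarithmic proximity measure, or of the related potential function, determine the steps in the polynomial algorithms of Mizuno and Nagasawa [5] and Nesterov [6]. Those algorithms use other directions and parameters. The harmonic mean plays a similar role in the work of Peng and Terlaky [7].

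We now fix the notation. The primal and dual problems are

$$\min\{c^Tx: Ax=b,\ x\ge0\},\qquad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$. The set $\mathcal F^0$ of feasible triples with $x,s>0$ is assumed nonempty. Products of vectors are componentwise, $e$ is the vector of ones, and $\mu_g=x^Ts/n$. For each $\mu>0$, exactly one point of $\mathcal F^0$ satisfies $xs=\mu e$. It is called the $\mu$-center, and these points form the central path [11].

Both directions of a Mehrotra-type iteration solve a system

$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad s\Delta x+x\Delta s=\rho. \tag{1.1}$$

The predictor $(\Delta x^{\rm a},\Delta y^{\rm a},\Delta s^{\rm a})$ uses $\rho=-xs$. The corrector with barrier parameter $\sigma\mu_g$ uses

$$\rho=\sigma\mu_ge-xs-\Delta x^{\rm a}\Delta s^{\rm a}. \tag{1.2}$$

An argument $\alpha$ denotes a value after a step of size $\alpha$ along the corrector. Since $\Delta x^T\Delta s=0$ in (1.1), we have

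$$\mu_g(\alpha)=(1-\alpha+\alpha\sigma)\mu_g. \tag{1.3}$$

## 2. Neighborhoods defined by means

Throughout, $\tau>4$ and $r\ge0$. For a positive vector $w$, let

$$M_r(w)=\Big(\frac1n\sum_i w_i^{-r}\Big)^{-1/r}\quad(r>0),\qquad M_0(w)=(w_1\cdots w_n)^{1/n},$$

and define

$$\mathcal N_r(\tau)=\{(x,y,s)\in\mathcal F^0:\ \mu_g\le\tau M_r(xs)\}.$$

These sets grow as $r$ decreases. They all contain the neighborhood of [8], which is the limit case $r=\infty$. The target $\mu_t$ is the smaller positive root of

$$\frac{\mu_g}{\mu}+\log\frac{\mu}{M_r(xs)}=\tau. \tag{2.1}$$

For $r=0$, this is exactly the rule of [8].

**Algorithm 1**

> **Input:** $\tau>4$, $r\ge0$, an accuracy $\epsilon>0$, and $(x^0,y^0,s^0)\in\mathcal N_r(\tau)$.
>
> **While** $x^Ts\ge\epsilon$
>
> *Predictor step.* Solve (1.1) with $\rho=-xs$.
>
> *Corrector step.* Solve (1.1) with (1.2) and $\sigma=\mu_t/\mu_g$. Take the largest step $\alpha_c\le1$ that gives a point of $\mathcal N_r(\tau)$.
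>
> **End**

We will use an additive description of the neighborhood. Put

$$\psi(t)=\frac{t^{-r}-1}{r},\qquad \Lambda=\big(1+n(\tau^r-1)\big)^{1/r}$$

for $r>0$, and $\psi(t)=-\log t$, $\Lambda=\tau^n$ for $r=0$. Then $\mathcal N_r(\tau)$ is given by

$$\Psi:=\sum_i\psi\Big(\frac{x_is_i}{\mu_g}\Big)\le n\psi(1/\tau)=\psi(1/\Lambda). \tag{2.2}$$

The function $f\mapsto\psi(\exp(-f))$ is convex and increasing, and it vanishes at zero.

**Lemma 2.1.** *At every point of $\mathcal N_r(\tau)$, the root $\mu_t$ exists, and*

$$\frac1{2\tau}\le\frac{\mu_t}{\mu_g}\le\frac1\tau,\qquad \min_i x_is_i\ge\frac{\mu_g}{3\Lambda}.$$

*If equality holds in (2.2), then $\mu_t=\mu_g/\tau$.*

*Proof.* With $\ell=\mu_g/\mu$, equation (2.1) reads $\ell-\log\ell=\tau-\log(\mu_g/M_r(xs))$. The right side lies in $[\tau-\log\tau,\tau]$, and it equals $\tau-\log\tau$ when (2.2) is tight. The left side increases for $\ell\ge1$ and is at least $\tau$ at $\ell=2\tau$. This proves the claims about $\mu_t$.

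Applying $\psi(t)\ge1-t$ to all terms of (2.2) except the $i$th gives

$$\psi(x_is_i/\mu_g)\le\psi(1/\Lambda)+1\le\psi(1/(3\Lambda)).$$

Since $\psi$ is decreasing, the bound on the products follows. □

The next proof adapts that of [8, Theorem 2.7] from the minimum to a concave mean.

**Theorem 2.2.** *Algorithm 1 stops after at most*

$$\Big\lceil 32\,\tau\Lambda n^2\log\frac{(x^0)^Ts^0}{\epsilon}\Big\rceil$$

*iterations, for $0<\epsilon<(x^0)^Ts^0$. Here $\Lambda=\tau^n$ if $r=0$, and $\Lambda\le\tau n^{1/r}$ if $r>0$.*

*Proof.* The numbers $\Delta x_i^{\rm a}/x_i$ and $\Delta s_i^{\rm a}/s_i$ have sum $-1$, so $\Delta x^{\rm a}\Delta s^{\rm a}\le xs/4$, as observed in [9]. The entries of $\Delta x^{\rm a}\Delta s^{\rm a}$ add up to zero, so its $1$-norm is at most $n\mu_g/2$. Hence $\|\rho\|_2\le\|\rho\|_1\le2n\mu_g$ in (1.2).

The vectors $\sqrt{s/x}\,\Delta x$ and $\sqrt{x/s}\,\Delta s$ are orthogonal. Their sum and difference therefore both have norm $\|\rho/\sqrt{xs}\|_2$. By Lemma 2.1,

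$$|\Delta x_i\Delta s_i|\le\tfrac14\|\rho/\sqrt{xs}\|_2^2\le3\Lambda n^2\mu_g .$$

For $0\le\alpha\le1/(24\tau\Lambda n^2)$, it follows that

$$x(\alpha)s(\alpha)\ge\Big(1-\frac{5\alpha}4\Big)xs+\alpha\Big(\mu_t-\frac{\mu_g}{8\tau}\Big)e>0 .$$

These steps are thus strictly feasible. The mean $M_r$ is monotone, homogeneous and concave, and $M_r(e)=1$. Using (1.3), we get

$$M_r(x(\alpha)s(\alpha))-\frac{\mu_g(\alpha)}\tau\ge\alpha\Big[\Big(1-\frac1\tau\Big)\mu_t-\frac{3\mu_g}{8\tau}\Big]\ge0 .$$

So $\alpha_c\ge1/(24\tau\Lambda n^2)$. Since $\sigma<1/4$, the result follows from (1.3). □

## 3. A slow periodic orbit

We first show that very short steps can persist forever.

**Theorem 3.1.** *Fix $\tau>4$ and $r\ge0$. For every sufficiently large $n$, there are a problem with $n$ variables and real data, and a start on the boundary of $\mathcal N_r(\tau)$, such that every iteration of Algorithm 1 multiplies the gap by the same number $\lambda$, where*

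$$1-\lambda=\Theta(\tau^{-n/6})\quad(r=0),\qquad 1-\lambda=\Theta(n^{-1/(2r)})\quad(r>0).$$

*The constants depend on $\tau$ and $r$. The same holds if $\Delta x^{\rm a}\Delta s^{\rm a}$ in (1.2) is multiplied by any factor, including zero.*

*Proof.* For small $t>0$, put $\alpha=\tau t$ and $\lambda=1-\alpha+t$. Let $(\lambda_1,\lambda_2)$ be $(\lambda,1)$ or $(1,\lambda)$. For $W$ near $3$, we seek $u=(W,t/8,tq)$ and $v=(1,p,tz)$ with

$$\lambda_1v_iu_{i+1}+\lambda_2u_iv_{i+1}=(2-\alpha)u_iv_i+t\qquad(i\bmod3).$$

Divide the second and third equations by $t$. At $t=0$ the system becomes

$$Wp=2W,\qquad pq=p/4+1,\qquad Wz+q=1 .$$

Its solution is $(p,q,z)=(2,3/4,1/(4W))$, and its Jacobian is triangular and nonsingular. The implicit function theorem gives a solution that is smooth in $(t,W)$.

Let $(u,v)$ be the solution for $(\lambda,1)$ and $W$, and let $(u',v')$ be the solution for $(1,\lambda)$ and $W'$. In $R^n$, put

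$$x=(u,v',1,\dots,1),\qquad s=(v,u',1,\dots,1).$$

Let $T$ replace entry $i$ by entry $i+1$ cyclically within each of the first two triples, and fix the other entries. Then

$$\lambda\,s\,(Tx)+x\,(Ts)=(2-\alpha)xs+te. \tag{3.1}$$

At $t=0$ we have $x^Ts-n=W+W'-6$ and $s^TTx-x^TTs=2(W'-W)$. A second use of the implicit function theorem gives $W,W'=3+O(t)$ for which both expressions vanish. Summing (3.1) now shows that $s^TTx=n$. Consequently,

$$(T^ix)^T(T^js)=n\qquad\text{for all } i,j. \tag{3.2}$$

Choose $A$ whose null space is spanned by $x,Tx,T^2x$, and take $b=0$, $c=s$. By (3.2), all the vectors $T^js$ are dual feasible slacks. We start at $(x,0,s)$, where $\mu_g=1$. Up to factors $1+O(t)$, the first six products are $3$, $t/4$ and $t^2/16$, each occurring twice. The others equal $1$.

Thus $\Psi$ is continuous in $t$, independent of $n$, and tends to infinity as $t\to0$. For large $n$, choose $t$ so that (2.2) is tight. This gives $t=\Theta(\tau^{-n/6})$ for $r=0$, and $t=\Theta(n^{-1/(2r)})$ for $r>0$. By Lemma 2.1, $\sigma=1/\tau=t/\alpha$.

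Since $b=0$, the predictor is $\Delta x^{\rm a}=-x$, $\Delta s^{\rm a}=0$, and the second-order term vanishes. By (3.1) and (3.2), the corrector is

$$\Delta x=(\lambda Tx-x)/\alpha,\qquad \Delta s=(Ts-s)/\alpha .$$

A step of size $\alpha$ leads to $(\lambda Tx,Ts)$, where $\Psi$ has its initial value.

It remains to check that $\alpha_c=\alpha$. The first entry of $x$ restricts feasible steps $a$ to $a<2\alpha$. On that range, every entry of $v$ and $v'$ is at most $4$ and changes at a rate of at least $1/(2\alpha)$ in absolute value. Hence, for $i\le6$ and small $t$,

$$\frac{d^2}{da^2}\Big(-\log\frac{x_i(a)s_i(a)}{\mu_g(a)}\Big)\ge\frac1{64\alpha^2}-\tau^2>0 .$$

The other normalized products remain equal to $1$. So $\Psi$ is strictly convex along the direction, and the admissible steps are exactly $[0,\alpha]$. The iteration commutes with $T$ and with positive scaling of $x$. The $j$th iterate is therefore $(\lambda^jT^jx,T^js)$. □

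**Remark 3.2.** The theorem covers the damped corrector in [8, (2.7)]. However, its starting point is badly centered, and a full predictor step would solve its problem. The next construction starts on the central path, and the second-order term itself draws the iterates into a slow cycle.

## 4. Exponential behavior from the central path

**Theorem 4.1.** *There is an absolute constant $c_*>0$ with the following property. Let $\tau>4$ and $0\le r\le1$, and let $n\ge n_0(\tau)$ be even. There are a problem with $A\in\{0,\pm1\}^{(n/2)\times n}$ and real $b,c$, and a start on its central path, from which Algorithm 1 needs at least $\Lambda^{c_*}$ iterations to halve the duality gap. For $r=0$, this number is $\tau^{c_*n}$.*

In this section, all constants in $O(\cdot)$ are absolute. We fix a sufficiently large absolute integer $k$ and put $\kappa=k^{-1/4}$. We then take $n$ large in terms of $k$ and $\tau$.

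### 4.1. The problem

We use a self-dual problem built on the rock-paper-scissors matrix. As in [3], repeated constraints serve to position the central path.

Split $z\in R^{n/2}$ into four groups of sizes

$$k_0=n/2-k,\qquad k_1=k-2,\qquad k_2=k_3=1 .$$

Denote the sums of the entries in these groups by $\eta,u_1,u_2,u_3$. For real numbers $c_0,c_1$, set

$$U=u_1+u_2+u_3,\quad \zeta=c_0+U,\quad \xi=c_1-\eta,\quad v_i=\xi+u_{i-1}-u_{i+1},$$

where $i\in\{1,2,3\}$ is taken cyclically. The vector equal to $\zeta$ on group $0$ and to $v_i$ on group $i$ has the form $q+Bz$, where $B$ is skew-symmetric with entries $0,\pm1$. Take

$$A=(-B,\ I),\qquad b=q,\qquad c=(q,0).$$

Call a point *symmetric* if $x=(z,q+Bz)$, $y=-z$, $s=(q+Bz,z)$, and $z$ is constant on each group. By uniqueness, the $\mu$-centers are symmetric and both search directions preserve symmetry. At symmetric points, (1.1) reduces to

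$$v_i\Delta u_i+u_i\Delta v_i=\rho_i\quad(i=1,2,3),\qquad \zeta\Delta\eta+\eta\Delta\zeta=\rho_0. \tag{4.1}$$

The predictor has $\rho_i=-u_iv_i$. The corrector has $\rho_i=\sigma k_i\mu_g-u_iv_i-\Delta u_i^{\rm a}\Delta v_i^{\rm a}$. The same formulas give $\rho_0$, with $(\eta,\zeta)$ in place of $(u_i,v_i)$.

Put $\chi=k/k_0$ and $\beta=\chi\zeta$. We may assume $\chi\le\kappa$. A *state* is a vector $(u,\xi,\eta,\beta)$ with $u,v,\eta,\beta>0$. It determines both a symmetric point and the data $c_0,c_1$. Its *outer part* is $Z=(U,\xi,\eta,\beta)$. We also write

$$\nu=k\mu_g=\frac{\chi U\xi+\eta\beta}{1+\chi}.$$

Adding the first three equations of (4.1) cancels the skew-symmetric terms and leaves

$$\xi\Delta U+U\Delta\xi=\rho_1+\rho_2+\rho_3,\qquad \chi\eta\Delta U-\beta\Delta\xi=\chi\rho_0,$$

with $\Delta\eta=-\Delta\xi$ and $\Delta\beta=\chi\Delta U$. For the predictor, the right sides are $-U\xi$ and $-\eta\beta$. For the corrector, they are

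$$\sigma\nu-U\xi-\Delta U^{\rm a}\Delta\xi^{\rm a}\qquad\text{and}\qquad \sigma\nu-\eta\beta+\chi\Delta U^{\rm a}\Delta\xi^{\rm a}.$$

Thus $\Delta Z^{\rm a}$ and $\Delta Z$ are smooth functions of $(Z,\sigma,\chi)$ alone. They are bounded and Lipschitz, with absolute constants, for $0\le\sigma\le1/4$, $0\le\chi\le\kappa$ and $Z$ in

$$\mathcal B=\{Z:\ |U-1|,\ |\xi-1|,\ |\eta\beta-1|\le\kappa,\quad 1-\kappa\le\eta\le2+\kappa\}.$$

Let $\delta=U-\xi$, and let $d^{\rm a}$ and $d$ be its rates of change along the predictor and the corrector. When $\chi=0$ and $U=\xi=\eta\beta=1$, the equations above give

$$\Delta\xi^{\rm a}=\eta,\quad \Delta U^{\rm a}=-1-\eta,\quad \Delta\xi=(1-\sigma)\eta,\quad \Delta U=\eta^2+\sigma\eta+\sigma-1 .$$

Therefore, on $\mathcal B$,

$$d^{\rm a}=-(1+2\eta)+O(\kappa),\qquad d=\eta^2-\eta-1+\sigma(1+2\eta)+O(\kappa). \tag{4.2}$$

Finally, note that

$$v_i=2u_{i-1}+u_i-\delta. \tag{4.3}$$

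When $\delta=0$, one slack $v_i$ vanishes at each vertex of the triangle $\{u\ge0:\sum u_i=U\}$. We will make the iterates jump between these degenerate vertices while $\delta$ stays almost constant.

### 4.2. One step near a vertex

For $\sigma\in[1/(2\tau),1/\tau]$, call a state *$\sigma$-cornered* if $Z\in\mathcal B$ and, after a cyclic renumbering of the groups $1,2,3$ together with their sizes,

$$u_2+p\le\kappa R,\qquad\text{where}\quad p=u_3+v_3,\quad R=\frac{\sigma k_3}{k}+(1+2\eta)^2\frac{u_3v_3}{p^2}. \tag{4.4}$$

Since $R\le6.6$, such a state has $u=(1,0,0)+O(\kappa)$ and $v=(1,2,0)+O(\kappa)$. In particular, the renumbering is unique. Let $\bar\alpha$ denote the largest step along the corrector that preserves nonnegativity.

**Lemma 4.2.** *At a $\sigma$-cornered state, $D:=\Delta u_3=(1+O(\kappa))R/p$, and*

$$\Delta u=D\big((-1,0,1)+O(\kappa)\big),\qquad \Delta v=D\big((1,-2,1)+O(\kappa)\big),\qquad \bar\alpha=(1+O(\kappa))\frac pR. \tag{4.5}$$

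*If $0<\theta\le\kappa$ and $(1-\theta)\bar\alpha\le\alpha<\bar\alpha$, then*

$$\min\{u_1(\alpha),v_2(\alpha)\}\le3\theta,\qquad u_2(\alpha)=(1+O(\kappa))\Big(2u_2+\frac{\sigma k_2\bar\alpha}{2k}\Big). \tag{4.6}$$

*Proof.* Eliminating $\Delta u_1$ from the second and third equations of (4.1) gives

$$\begin{aligned}(v_2-u_2)\Delta u_2-2u_2\Delta u_3&=f_2:=\rho_2-u_2(\Delta U+\Delta\xi),\\ 2u_3\Delta u_2+p\,\Delta u_3&=f_3:=\rho_3+u_3(\Delta U-\Delta\xi).\end{aligned}$$

Since $v_2-u_2=2+O(\kappa)$ and $u_3\le p$, we obtain

$$\Delta u_3=\frac{f_3+O(u_3|f_2|)}{p\,(1+O(u_2))},\qquad \Delta u_2=\frac{f_2+2u_2\Delta u_3}{2+O(\kappa)}. \tag{4.7}$$

Write $a=u_2+p$. For the predictor, $f_2=O(u_2)$ and $f_3=u_3(d^{\rm a}-v_3)$. By (4.7) and (4.3),

$$\Delta u_2^{\rm a}=O(u_2),\quad \Delta v_2^{\rm a}=O(1),\quad \Delta u_3^{\rm a}=\frac{u_3}pd^{\rm a}+O(a),\quad \Delta v_3^{\rm a}=-\frac{v_3}pd^{\rm a}+O(a).$$

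We have $\mu_g=(1+O(\kappa))/k$ and $a\le\kappa R$. By (4.2), the corrector therefore has

$$f_2=\sigma k_2\mu_g+O(u_2),\qquad f_3=(1+O(\kappa))R .$$

Now (4.7) gives $D=(1+O(\kappa))R/p\ge1/(2\kappa)$ and

$$\Delta u_2=(1+O(\kappa))\Big(u_2D+\frac{\sigma k_2}{2k}\Big).$$

Thus $\Delta u_2$ is positive and is $O(\kappa D)$. Also $\Delta Z=O(1)=O(\kappa D)$, which yields the formulas for $\Delta u$ and $\Delta v$.

The first variable to vanish is $u_1$ or $v_2$, and it vanishes at $\bar\alpha=(1+O(\kappa))/D$. At step $\alpha$, it is at most $\theta$ times its initial value. Finally, $\alpha D=1+O(\kappa)$ gives the formula for $u_2(\alpha)$. □

The next lemma shows that the neighborhood lets such a step go almost all the way.

**Lemma 4.3.** *Let $\theta>0$ be sufficiently small in terms of $k$ and $\tau$, and suppose that $\theta^3\ge\Lambda^{-1/(4k)}$. At a $\sigma$-cornered state with $p\ge\theta/2$, exactly one $\alpha^*\in((1-\theta)\bar\alpha,\bar\alpha)$ satisfies $\Psi(\alpha^*)=\psi(1/\Lambda)$. It depends continuously on the state. If the state belongs to $\mathcal N_r(\tau)$, the steps that stay in $\mathcal N_r(\tau)$ are exactly $[0,\alpha^*]$.*

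*Proof.* Put $\omega_i=u_iv_i/(k_i\mu_g)$ and $g=1-U\xi/\nu$. Then

$$\tfrac12\Psi=\sum_{i=1}^3k_i\psi(\omega_i)+k_0\psi(1+\chi g).$$

On $[0,\bar\alpha]$, the function $g$ and its first two derivatives are $O(1)$. So the last term and its second derivative are $O(k_0\chi)=O(k)$. By (4.5) and (1.3),

$$(-\log\omega_i)''\ge\big(\Delta v_i/v_i(\alpha)\big)^2-O(1)\ge D^2/6 .$$

Hence $(\psi(\omega_i))''\ge\omega_i^{-r}D^2/6$. The group of size $k-2$ has $\omega_i\le3$, so

$$\tfrac12\Psi''\ge(k-2)D^2/18-O(k)>0 .$$

Thus $\Psi$ is strictly convex on $[0,\bar\alpha)$. It tends to infinity at $\bar\alpha$.

At $\alpha=(1-\theta)\bar\alpha$, the variables $u_1,v_2$ are at least $\theta/2$, and $v_1,u_3,v_3$ are at least $1/2$. From (4.5), (4.6) and $p\ge\theta/2$, we also get $u_2(\alpha)\ge\theta/(60\tau k)$. For small $\theta$, every $\omega_i$ is therefore at least $\theta^3$. At this step,

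$$\Psi\le2k\psi(\theta^3)+O(k)\le3k\psi(\theta^3)\le3k\psi(\Lambda^{-1/(4k)})\le\tfrac34\psi(1/\Lambda).$$

The last inequality uses the convexity of $f\mapsto\psi(\exp(-f))$.

Convexity of $\Psi$ now gives a unique $\alpha^*$, the description of the admissible steps, and $\Psi'(\alpha^*)>0$. Continuity follows from the implicit function theorem. □

After each step of size $\alpha^*$, we give the old groups $3,1,2$ the new numbers $1,2,3$. Marking the new values by $+$, we can write (4.6) as

$$\min\{u_2^+,v_3^+\}\le3\theta,\qquad u_3^+=(1+O(\kappa))\Big(2u_2+\frac{\sigma k_2\bar\alpha}{2k}\Big). \tag{4.8}$$

If $\delta^+\le u_3^+$, then $v_3^+\ge2u_2^+$ by (4.3). Hence

$$\delta^+\le u_3^+\quad\Longrightarrow\quad u_2^+\le3\theta. \tag{4.9}$$

### 4.3. Proof of Theorem 4.1

From now on $\sigma=1/\tau$. Let $\sigma_0\in[1/(2\tau),1/\tau]$ be the value of $\mu_t/\mu_g$ on the central path. Subscripts on $Z,\delta,d,\alpha$ denote iterations.

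Under our renumbering, the size of group $2$ at iteration $j$ is $m_j=k-2$ if $j\equiv1\pmod3$, and $m_j=1$ otherwise. Define

$$Y_0=\kappa^2,\qquad Y_1=\kappa^4,\qquad Y_{j+1}=\frac{\sigma m_j}{k}Y_j\quad(j\ge1).$$

Then $Y_{j+1}\le Y_j/4$ and $Y_j\le\kappa^{2j}$. Let $J$ be the largest index with $Y_J\ge\Lambda^{-1/(18k)}$, and put $Y=Y_J$ and $\theta=Y^{3/2}$.

For $0\le r\le1$ we have $\Lambda\ge1+n(\tau-1)$. So for large $n$ we have $J\ge1$ and

$$\Lambda^{-1/(18k)}\le Y<\tau k\,\Lambda^{-1/(18k)}. \tag{4.10}$$

Thus $\theta\to0$ as $n\to\infty$, uniformly in $r$, and $\theta$ satisfies the hypotheses of Lemma 4.3.

*Step 1: a family of central starting points.* Let $L$ be an absolute constant to be chosen in Step 2. For $(\delta_0,\eta_0)\in[-L\kappa^2,L\kappa^2]\times[1,2]$, put

$$Z_0=\big(1+\delta_0,\ 1,\ \eta_0,\ (1+\delta_0)/\eta_0\big).$$

This determines $c_0$ and $c_1$. Taking $u_i=U/3$ shows that $\mathcal F^0\neq\emptyset$. We start at the $\mu$-center with $\mu=(1+\delta_0)/k$. By the implicit function theorem, it depends continuously on $(\delta_0,\eta_0)$.

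The outer part of this center satisfies $U\xi=\eta\beta=k\mu$, and so does $Z_0$. These equations have only one positive solution for the given data. Indeed, a larger $U$ forces a smaller $\xi$, and then both $\eta$ and $\beta$ are larger. So the outer part is $Z_0$.

We have $u_2v_2=u_3v_3=\mu$. By (4.3), $u_i(u_i-\delta_0)\le\mu$ for $i=2,3$, so $u_2,u_3,v_3=O(\kappa^2)$. It follows that

$$u_2=\frac{1+O(\kappa)}{2k},\qquad p^2=4\mu+(2u_2-\delta_0)^2. \tag{4.11}$$

*Step 2: choice of the two parameters.* We define an auxiliary iteration that is continuous in the parameters. For each of $\sigma_0$ and $\sigma$, the cornered states with $p\ge\theta/2$ form a relatively closed set of states. By Tietze's theorem, the ratio $\alpha^*/\min\{1,\bar\alpha\}$ extends from this set to a continuous function on all states, with values in $(0,1)$. This extends $\alpha^*$ to a continuous, strictly feasible step $\tilde\alpha$.

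Make $J$ iterations, using $\sigma_0$ at $j=0$ and $\sigma$ afterwards, with steps $\alpha_j=\min\{\tilde\alpha,2Y_j\}$. Their sum is at most $3\kappa^2$. By induction, $Z_j\in\mathcal B$ and $Z_j=Z_0+O(\kappa^2)$, where the constant does not depend on $L$. Choose $L$ so that $|\delta_J-\delta_0|\le(L-1)\kappa^2$.

Then $\delta_J+\theta$ has the sign of $\delta_0$ on the sides $\delta_0=\pm L\kappa^2$. By (4.2), on the other two sides we have

$$d_J=3\sigma-1+O(\kappa)<0\quad(\eta_0=1),\qquad d_J=1+5\sigma+O(\kappa)>0\quad(\eta_0=2).$$

The Poincaré–Miranda theorem states that a continuous map from a rectangle to $R^2$ has a zero if each component has opposite signs on the corresponding pair of opposite sides. We can therefore fix $(\delta_0,\eta_0)$ so that

$$\delta_J=-\theta,\qquad d_J=0 .$$

The steps from iteration $j$ on add up to $O(Y_j)$. Since $d$ is Lipschitz in $Z$ and $\delta_{j+1}=\delta_j+\alpha_jd_j$, we obtain

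$$d_j=O(Y_j),\qquad \delta_j+\theta=O(Y_j^2)\qquad(1\le j\le J). \tag{4.12}$$

Also, (4.2) gives $d_0=d_1+(\sigma_0-\sigma)(1+2\eta_0)+O(\kappa)$. Hence $|d_0|\le5/8+O(\kappa)$ and

$$|\delta_0|\le(5/4+O(\kappa))\kappa^2. \tag{4.13}$$

*Step 3: the auxiliary iterates are those of Algorithm 1.* It suffices to show that each state is cornered, with $p\ge\theta/2$ and $\bar\alpha<2Y_j$. Then $\alpha_j=\alpha^*=\alpha_c$ by Lemma 4.3. The next iterate lies on the boundary of $\mathcal N_r(\tau)$, where Algorithm 1 does use $\sigma=1/\tau$, by Lemma 2.1.

For $j=0$, (4.11) and (4.13) give $\kappa^4\le p^2\le6\kappa^4$, and hence $R\ge1.4$. The state is $\sigma_0$-cornered, $p\ge\theta/2$, and

$$\bar\alpha\le(1+O(\kappa))\sqrt6\,\kappa^2/1.4<2Y_0 .$$

By (4.8) and (4.11), the next state has $u_3=(1+O(\kappa))Y_1$.

We continue by induction, with the additional claim that at iteration $j$, for $1\le j\le J$,

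$$8^{-j}Y_j\le u_3\le2Y_j. \tag{4.14}$$

Assume (4.14) at iteration $j$. From (4.12) and $Y_j^{1/2}\le\kappa^j$, we get

$$\theta+|\delta_j|=O(Y_j^{3/2})=O\big((8\kappa)^ju_3\big)=O(\kappa u_3).$$

So $u_2\le3\theta$ by (4.9), and $v_3=(1+O(\kappa))u_3$ by (4.3). Therefore $2.2\le R\le6.6$. Since $u_2+p=O(\kappa^4)$, the state is cornered. Also $p\ge\theta/2$, and

$$\bar\alpha=(2+O(\kappa))\,u_3/R<2Y_j. \tag{4.15}$$

If $j<J$, then (4.8) gives

$$u_3^+=(1+O(\kappa))\Big(2u_2+\frac{Y_{j+1}}{Y_j}\cdot\frac{u_3}R\Big).$$

As $0<u_2\le3\theta\le3\kappa Y_{j+1}$, this proves (4.14) for $j+1$.

*Step 4: the slow phase.* Let $N=\lfloor c_2Y^{-1/4}\rfloor$, where $c_2\in(0,1]$ is a small absolute constant. Continue Algorithm 1 from iteration $J$. We claim that for $J\le j\le J+N$ the state is cornered, with

$$u_3\le2Y,\qquad p\ge\theta/2,\qquad \bar\alpha<2Y .$$

Step 3 proves this for $j=J$. Suppose that it holds from $J$ to $j-1$, and that $u_2\le3\theta$ at those iterations, as it is at iteration $J$. By (4.8), iteration $j$ has

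$$u_3\le(1+O(\kappa))(6\theta+Y/4)\le2Y .$$

For $J\le i\le j$, we have $Z_i=Z_J+O(NY)$, where $NY\le\kappa^3$. So $Z_i\in\mathcal B$. Since $d_J=0$, we also have $d_i=O(NY)$. Consequently,

$$|\delta_j+\theta|=O(N^2Y^2)=O(c_2^2\theta),$$

which is at most $\theta/2$ if $c_2$ is small. In particular $\delta_j<0$. Now (4.9) and (4.3) give

$$u_2\le3\theta,\qquad \theta/2\le v_3-u_3\le8\theta,$$

so $p\ge\theta/2$. There are two cases.

- If $u_3\ge\theta/\kappa$, then $v_3=(1+O(\kappa))u_3$ and $R\ge2.2$. As in (4.15), the state is cornered and $\bar\alpha<2Y$.
- If $u_3<\theta/\kappa$, then $u_2+p=O(\theta/\kappa)$, while $R\ge1/(\tau k)$. For large $n$, the state is cornered and $\bar\alpha=O(\tau k\theta/\kappa)<2\theta^{2/3}=2Y$.

This proves the claim.

The first $J+N$ steps add up to at most $3\kappa^2+2NY\le4\kappa^2<1/2$. By (1.3), the gap has not yet been halved. Finally, for $n\ge n_0(\tau)$, (4.10) gives

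$$N\ge c_2(\tau k)^{-1/4}\Lambda^{1/(72k)}-1\ge\Lambda^{1/(80k)} .$$

The theorem follows with $c_*=1/(80k)$. □

## 5. Concluding remarks

The negative infinity neighborhood in [8] acts as a safeguard, since enlarging it to the set $\mu_g\le\tau\mu_h$ makes the worst-case cost of halving the gap $2^{\Theta(n)}$ for fixed $\tau>4$. Among the means $M_r$ with $r\ge0$, only the geometric mean has this effect. For fixed $r>0$, the worst-case cost lies between $\Omega(n^{1/(2r)})$ and $O(n^{2+1/r})$.

Our lower bounds concern the longest-step rule, and we have not estimated the encoding length of the examples. We also leave open the exact exponents, and whether Theorem 4.1 holds for the damped corrector.

## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, Log-barrier interior point methods are not strongly polynomial, *SIAM Journal on Applied Algebra and Geometry* **2** (2018) 140–178.

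[2] C. Cartis, Some disadvantages of a Mehrotra-type primal-dual corrector interior point algorithm for linear programming, *Applied Numerical Mathematics* **59** (2009) 1110–1119.

[3] A. Deza, E. Nematollahi, R. Peyghami and T. Terlaky, The central path visits all the vertices of the Klee–Minty cube, *Optimization Methods and Software* **21** (2006) 851–865.

[4] S. Mehrotra, On the implementation of a primal-dual interior point method, *SIAM Journal on Optimization* **2** (1992) 575–601.

[5] S. Mizuno and A. Nagasawa, A primal-dual affine-scaling potential-reduction algorithm for linear programming, *Mathematical Programming* **62** (1993) 119–131.

[6] Yu. Nesterov, Long-step strategies in interior-point primal-dual methods, *Mathematical Programming* **76** (1997) 47–94.

[7] J. Peng and T. Terlaky, A dynamic large-update primal-dual interior-point method for linear optimization, *Optimization Methods and Software* **17** (2002) 1077–1104.

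[8] M. Salahi, New barrier parameter updating technique in Mehrotra-type algorithm, *Bulletin of the Iranian Mathematical Society* **36**(2) (2010) 99–108.

[9] M. Salahi, J. Peng and T. Terlaky, On Mehrotra-type predictor-corrector algorithms, *SIAM Journal on Optimization* **18** (2007) 1377–1397.

[10] M. J. Todd and Y. Ye, A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, *Annals of Operations Research* **62** (1996) 233–252.

[11] S. J. Wright, *Primal-Dual Interior-Point Methods*, SIAM, Philadelphia, 1997.
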